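\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}

\title{FOAM Revisited: A Counterexample and a Short Proof\\ of the Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FOAM optimizer saves memory in language model training by storing Adam's moments for block averages of the gradient only. Its convergence theorem asserts a rate of $\cO(\log T/\sqrt T)$ under smoothness, bounded variance and bounded gradients. In this paper, we show that this theorem is false as stated, so no proof at full strength exists. It fails at every fold level $l\ge1$ and for every choice of hyperparameters, on a convex objective with bounded i.i.d.\ noise. We then give a one-page proof of a corrected theorem. For the same algorithm, step sizes and assumptions, the best expected squared gradient norm is at most $\cO(1/\sqrt T)+(5+4C/\epsilon)\sigma^2$, where $C$ bounds the gradient, $\sigma^2$ bounds the variance and $\epsilon$ is the stability constant. For $C\ge2\epsilon$, the added term, capped at the trivial bound $C^2$, is optimal up to an absolute factor. The originally claimed rate follows for exact gradients and for batch sizes growing like $\sqrt t$.
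\end{abstract}

\section{Introduction}

Training a large language model with Adam \citep{kingma} requires two stored numbers per parameter in addition to the parameter itself. FOAM \citep{foam} lowers this cost by keeping one pair of moments for each block of $2^l$ entries. The part of the current gradient that block averaging removes is added back just before the update. Theorem~4.4 of \citet{foam} states that, with step sizes $\eta_t=\eta_0/\sqrt t$,
\begin{equation}\label{eq:claim}
\min_{1\le t\le T}\E\|\nabla f(W_t)\|^2
=\cO\Big(\frac{\log T+\delta_l^2}{\sqrt T}\Big)+\cO\Big(\frac{\sigma^2\log T}{\sqrt T}\Big),
\end{equation}
where $\delta_l\le1$ measures the relative size of the removed part.

The published argument runs through three lemmas. It bounds the momentum error at each individual step by unrolling the iterates and splitting a double sum at $t/2$. It then discards a noise term on the ground that the noise has mean zero. However, this noise is divided by a denominator computed from the same sample, and the quotient need not have mean zero.

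We show that the gap cannot be closed, and we replace both the statement and the proof. Our results concern the theory only and do not bear on the experiments reported for FOAM. The paper makes three contributions.

\begin{itemize}
\item \textbf{Counterexample.} Under the stated assumptions, the left side of Eq.~\eqref{eq:claim} can stay above a positive constant for all $T$ (Theorem~\ref{thm:false}).
\item \textbf{Short Proof of the Corrected Theorem.} We bound it by $\cO(1/\sqrt T)$ plus a variance term (Theorem~\ref{thm:main}), and recover Eq.~\eqref{eq:claim} when the variance decays (Corollary~\ref{cor:rate}). The proof uses one lemma: a moving average does not increase the norm $(\sum_t\eta_t\|X_t\|^2)^{1/2}$. It needs no per-step error rate and no cancellation of noise, and takes an expectation only at the end.
\item \textbf{Optimality.} For $C\ge2\epsilon$, the worst-case limit of the left side of Eq.~\eqref{eq:claim} is $\min\{C^2,C\sigma^2/\epsilon\}$, up to absolute constants (Theorem~\ref{thm:sharp}).
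\end{itemize}

\section{Related Works}

One line of work studies the failure of Adam with fixed decay rates. \citet{reddi} observed that a rare large gradient is damped more than frequent small ones, which can reverse the mean update. \citet{wang} gave unconstrained examples, including ones with large batches, and \citet{dereich} tied convergence on quadratics to symmetry of the data. \citet{heilman} treated projected Adam for all decay rates by perturbing the mean-zero slopes $(2,-1,-1)$. Gradient clipping has a similar bias \citep{chen}, whose size was determined by \citet{koloskova}. Our counterexample uses this known mechanism and the same three slopes. The observation specific to FOAM is that gradients with zero block means leave its stored moments at zero, so no moment dynamics need to be analyzed.

A second line proves upper bounds. \citet{zaheer} showed convergence of Adam-type methods up to a multiple of the variance, and proposed growing batches as a remedy. \citet{defossez} gave a simple proof for Adam with almost surely bounded stochastic gradients, in which the bound vanishes when $\beta_2$ is sent to $1$ with the horizon. \citet{guo} viewed momentum as an inexact gradient and combined a descent inequality with a recursion for its error, assuming two-sided bounds on the preconditioner. We take that viewpoint from them. Exchanging geometric sums, as we do in Lemma~\ref{lem:avg}, is also standard in this literature.

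The closest result is due to \citet{adampm}. They analyze AdamPM, which pools only the second moment and has no residual. Building on the decomposition of \citet{foam} and accounting for the random preconditioner, they state the bound $\cO(\log T/\sqrt T)+(3+4C/\epsilon)\sigma^2$ under the assumptions used here. The form of our variance term therefore appears in their work first, and we claim no priority for the individual inequalities that lead to it. Their theorem concerns a different algorithm. What we add is the disproof of Eq.~\eqref{eq:claim}, a proof for FOAM that works in one weighted norm and loses no logarithm, and the matching lower bound.

\section{Motivation and Algorithm}

In this section, we write Adam and FOAM as maps on sequences of matrices in $\mathbb R^{m\times n}$. Norms and inner products are Frobenius. Squares, square roots, quotients and inequalities of matrices are entrywise.

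\subsection{Full-Adam}
For $\beta\in[0,1)$ and a sequence $X=(X_t)_{t\ge1}$ of matrices or numbers, define the moving average
\[
(\cA_\beta X)_t=(1-\beta)\sum_{u=1}^t\beta^{t-u}X_u .
\]
Given stochastic gradients $G=(G_t)$, Adam stores $\cA_{\beta_1}G$ and $\cA_{\beta_2}(G^2)$.

\subsection{FOAM}
Let $2^l$ divide $n$. Let $P$ be the $n\times n$ block-diagonal matrix whose blocks have size $2^l\times2^l$ and all entries equal to $2^{-l}$. This is the fold--unfold product $A^{(l)}E^{(l)}$ of \citet{foam}. Both $P$ and $P^\perp=I-P$ are orthogonal projections, and $G_tP^\perp$ is the residual. Put
\[
\cM[X]=\cA_{\beta_1}(XP)+XP^\perp,\qquad
\cV[X]=\cA_{\beta_2}\big((XP)^2\big)+(XP^\perp)^2 .
\]
Unfolding only copies entries, so it commutes with squaring. Hence Algorithm~1 of \citet{foam}, indexed as in their proof, is
\begin{equation}\label{eq:foam}
M=\cM[G],\qquad D=\sqrt{\cV[G]}+\epsilon,\qquad U_t=\frac{M_t}{D_t},\qquad W_{t+1}=W_t-\eta_tU_t .
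\end{equation}
Throughout, $\eta_t=\eta_0/\sqrt t$, with their scaling coefficient $\alpha$ absorbed into $\eta_0$. The hyperparameters $\beta_1,\beta_2\in[0,1)$ and $\epsilon,\eta_0>0$ are fixed and arbitrary. We write $g_t=\nabla f(W_t)$.

\section{Theoretical Results}

In this section, we state the counterexample, the corrected theorem and the lower bound. Their proofs are in Appendix~\ref{app:proofs}. The assumptions are those of \citet{foam}. We make explicit the lower bound $f^*$, which they use in their proof.

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, $f\ge f^*$, and $F:=\E f(W_1)-f^*$ is finite.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
$G_t=g_t+\xi_t$, where $\E[\xi_t\mid W_t]=0$ and $\sigma_t^2:=\E\|\xi_t\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Gradient bound]\label{ass:grad}
$\|g_t\|\le C$ for all $t$.
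\end{assumption}

These assumptions do not imply Eq.~\eqref{eq:claim}.

\begin{theorem}[Non-convergence of FOAM]\label{thm:false}
Fix $l\ge1$, any $m,n$ with $2^l\mid n$, and any $L,C,\sigma>0$. There are a convex $f$, a deterministic $W_1$ and i.i.d.\ two-valued noise satisfying Assumptions~\ref{ass:smooth}--\ref{ass:grad} such that
\[
\inf_{t\ge1}\E\|g_t\|^2>0 .
\]
If $8mn\epsilon^2\le\sigma^2\le8C^2$, the infimum can be made at least $\sigma^2/16$.
\end{theorem}

The instance does not depend on $T$, while the right side of Eq.~\eqref{eq:claim} tends to zero. So Eq.~\eqref{eq:claim} fails even if its hidden constants may depend on the whole instance. The following bound holds in its place.

\begin{theorem}[Corrected convergence of FOAM]\label{thm:main}
Let $l\ge0$ and let Assumptions~\ref{ass:smooth}--\ref{ass:grad} hold. For every $T\ge1$,
\[
\min_{1\le t\le T}\E\|g_t\|^2
\le\frac{B}{\eta_0\sqrt T}+\Big(5+\frac{4C}{\epsilon}\Big)\frac{\sum_{t\le T}\eta_t\sigma_t^2}{\sum_{t\le T}\eta_t}
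\le\frac{B}{\eta_0\sqrt T}+\Big(5+\frac{4C}{\epsilon}\Big)\sigma^2 .
\]
The constant $B$, given in Eq.~\eqref{eq:B}, is affine in $\sigma^2$ and does not depend on $T$, $l$, $m$, $n$ or $\beta_2$.
\end{theorem}

Since $\sum_{t\le T}\eta_t\ge\eta_0\sqrt T$ and $\sum_{t\le T}1/t\le1+\log T$, the claimed rate follows once the variance decays.

\begin{corollary}[The claimed rate]\label{cor:rate}
If in addition $\sigma_t^2\le\sigma^2/\sqrt t$ for all $t\le T$, then
\[
\min_{1\le t\le T}\E\|g_t\|^2\le\frac{B}{\eta_0\sqrt T}+\Big(5+\frac{4C}{\epsilon}\Big)\frac{\sigma^2(1+\log T)}{\sqrt T}.
\]
\end{corollary}

This implies Eq.~\eqref{eq:claim}, without the term $\delta_l^2$. The extra hypothesis holds for exact gradients. It also holds when $G_t$ averages $\lceil\sqrt t\,\rceil$ independent unbiased samples of variance at most $\sigma^2$, or a fixed number $\lceil\sqrt T\,\rceil$ of them. Without such a hypothesis, even the factor $C/\epsilon$ in Theorem~\ref{thm:main} is necessary.

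\begin{theorem}[Optimality of the variance term]\label{thm:sharp}
Fix $l\ge1$, $L,\sigma>0$ and $C\ge2\epsilon$. In a suitable dimension, there is a convex instance satisfying Assumptions~\ref{ass:smooth}--\ref{ass:grad} such that
\[
\E\|g_t\|^2\ge10^{-5}\min\Big\{C^2,\frac{C\sigma^2}{\epsilon}\Big\}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

In the other direction, Theorem~\ref{thm:main} and Assumption~\ref{ass:grad} give $\inf_t\E\|g_t\|^2\le7\min\{C^2,C\sigma^2/\epsilon\}$ when $C\ge2\epsilon$. Unlike Theorem~\ref{thm:false}, Theorem~\ref{thm:sharp} uses a random initial point when $\sigma$ is small. It then relies on the fact that Assumption~\ref{ass:noise}, as in \citet{foam}, bounds the unconditional variance.

\section{Extra Investigation}

In this section, we locate the error in the published proof and check that the counterexample survives other readings of the algorithm.

\paragraph{The Step That Fails.}
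The noise term of \citet{foam} is, in our notation, $\Xi_t=\cM[\xi]_t+\beta_1^t\xi_tP$. The proof of their Lemma~A.3 uses the two assertions
\begin{equation}\label{eq:granted}
\E\langle g_t,\Xi_t/D_t\rangle=0,\qquad
\E\langle g_t,g_t/D_t\rangle\ge c\,\E\|g_t\|^2
\end{equation}
for a constant $c>0$. The first is inferred from $\E\Xi_t=0$, and it is false in general. In the instance of Appendix~\ref{app:false} with $a=\epsilon$ and $s=2\epsilon$,
\[
\E\langle g_1,\Xi_1/D_1\rangle=mn\epsilon\Big(\frac13\cdot\frac46-\frac23\cdot\frac22\Big)=-\frac49mn\epsilon .
\]
If the two assertions are instead adopted as hypotheses, our estimates give the published conclusion in a few lines.

\begin{proposition}\label{prop:granted}
If Assumptions~\ref{ass:smooth}--\ref{ass:grad} hold and Eq.~\eqref{eq:granted} holds for all $t$, then Eq.~\eqref{eq:claim} holds, with hidden constants proportional to $1/c$.
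\end{proposition}

\paragraph{Batch Size and Placement of $\epsilon$.}
No batch size chosen independently of $T$ and of the instance restores Eq.~\eqref{eq:claim}. Neither does moving $\epsilon$ under the square root, as in Eq.~(1) of \citet{foam}. Both facts are proved at the end of Appendix~\ref{app:false}.

\section{Conclusion}

In this paper, we showed that FOAM need not approach a stationary point when the noise has fixed variance. A short pathwise argument gives the guarantee that does hold: a rate of $\cO(1/\sqrt T)$ down to a variance term of optimal worst-case order. The fold level does not enter this bound, and the case $l=0$ is Adam without bias correction. In that sense FOAM does share Adam's guarantee, as its authors intended.

\appendix

\section{Lemmas and Proofs}\label{app:proofs}

We begin with two lemmas. The upper bounds use only the first, and the lower bounds use only the second.

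\subsection{Additional Lemmas}

Fix $T$ and write $\|X\|_\eta^2=\sum_{t=1}^T\eta_t\|X_t\|^2$.

\begin{lemma}\label{lem:avg}
For every matrix sequence $X$ and every $\beta\in[0,1)$, each of $\|\cA_\beta X\|_\eta$, $\|\cM[X]\|_\eta$ and $\|\sqrt{\cV[X]}\|_\eta$ is at most $\|X\|_\eta$.
\end{lemma}

\begin{proof}
Since $\eta_t$ decreases, any numbers $y_t\ge0$ satisfy
\begin{equation}\label{eq:swap}
\sum_{t\le T}\eta_t(\cA_\beta y)_t=\sum_{u\le T}y_u\,(1-\beta)\sum_{t=u}^T\beta^{t-u}\eta_t\le\sum_{u\le T}\eta_uy_u .
\end{equation}
The weights in $\cA_\beta$ sum to at most one, so $\|(\cA_\beta X)_t\|^2\le(\cA_\beta\|X\|^2)_t$ by convexity. With Eq.~\eqref{eq:swap}, this gives the first bound. Next, by orthogonality and by summing entries, respectively,
\begin{equation}\label{eq:point}
\begin{aligned}
\|\cM[X]_t\|^2&\le(\cA_{\beta_1}\|XP\|^2)_t+\|X_tP^\perp\|^2,\\
\big\|\sqrt{\cV[X]_t}\big\|^2&=(\cA_{\beta_2}\|XP\|^2)_t+\|X_tP^\perp\|^2 .
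\end{aligned}
\end{equation}
The other two bounds follow from Eq.~\eqref{eq:swap} and $\|X_tP\|^2+\|X_tP^\perp\|^2=\|X_t\|^2$.
\end{proof}

The next lemma turns one uphill mean update into non-convergence. Let $\phi(x)=x/(|x|+\epsilon)$, applied entrywise. This function is odd and increasing, and $|\phi|<1$.

\begin{lemma}\label{lem:drift}
Let $Q$ be a fixed matrix and $Z$ a mean-zero random matrix with $QP=ZP=0$. Suppose that $\chi=\langle Q,\phi(Q+Z)\rangle$ has negative mean. Then for every $L>0$ there are a deterministic $W_1$ and a convex $f\ge f(0)=0$, with $\nabla f$ being $L$-Lipschitz and $\|\nabla f\|\le\|Q\|$ everywhere, such that the following holds. If the $\xi_t$ are independent copies of $Z$, then $\Pr(g_t=Q)\ge1/2$ for every $t$.
\end{lemma}

\begin{proof}
Let $\mu=-\E\chi>0$, which forces $Q\neq0$, and let $r=\|Q\|^2/L$. Take the Huber function $h$ given by $h(0)=0$ and $h'(x)=\max\{-1,\min\{1,x/r\}\}$. Then $f(W)=h(\langle Q,W\rangle)$ has the listed properties. With $x_t=\langle Q,W_t\rangle$ we have $g_t=h'(x_t)Q$, which equals $Q$ when $x_t\ge r$.

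Since $G_tP=0$ for all $t$, Eq.~\eqref{eq:foam} reduces to $U_t=\phi(G_t)$. For real $q,z$, the map $\theta\mapsto q\,\phi(\theta q+z)$ is nondecreasing. As $h'\le1$, it follows that
\[
x_{t+1}=x_t-\eta_t\big\langle Q,\phi(h'(x_t)Q+\xi_t)\big\rangle\ge x_t-\eta_t\chi_t,
\]
where the $\chi_t=\langle Q,\phi(Q+\xi_t)\rangle$ are independent copies of $\chi$.

Choose $W_1$ with $x_1=r+\rho$, where $\rho=\eta_0\E[\chi^2]/(2\mu)$. Then $g_1=Q$. For $t\ge2$, put $\Gamma=\sum_{u<t}\eta_u$. The event $x_t<r$ forces $\sum_{u<t}\eta_u(\chi_u+\mu)>\rho+\mu\Gamma$. This sum has mean zero and variance at most $\eta_0\Gamma\,\E[\chi^2]$. By Chebyshev's inequality,
\[
\Pr(x_t<r)\le\frac{\eta_0\Gamma\,\E[\chi^2]}{(\rho+\mu\Gamma)^2}\le\frac{\eta_0\Gamma\,\E[\chi^2]}{4\rho\mu\Gamma}=\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\kappa=\beta_1/(1-\beta_1)$ and $K=C+\epsilon$. We argue on a fixed sample path up to Eq.~\eqref{eq:path}.

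\emph{Numerator.} By linearity, $M-g=\cM[\xi]+YP$, where $Y=\cA_{\beta_1}g-g$. With $g_0=Y_0=0$, we have $Y_t=\beta_1Y_{t-1}-\beta_1(g_t-g_{t-1})$. Thus $Y$ is $-\kappa\cA_{\beta_1}$ applied to the increments $g_t-g_{t-1}$. Since $\|g_1\|\le C$, $\|g_{t+1}-g_t\|\le L\eta_t\|U_t\|$ and $\eta_{t+1}\le\eta_t$, Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:num}
\|M-g\|_\eta^2\le2\|\xi\|_\eta^2+2\|Y\|_\eta^2,\qquad
\|Y\|_\eta^2\le\kappa^2\Big(\eta_0C^2+L^2\sum_{t\le T}\eta_t^3\|U_t\|^2\Big).
\end{equation}

\emph{Denominator.} The columns of $P$ and $P^\perp$ have squared lengths $2^{-l}$ and $1-2^{-l}$. By Cauchy--Schwarz, every entry of $\cV[g]_t$ is therefore at most $2^{-l}C^2+(1-2^{-l})C^2=C^2$. Each entry of $\sqrt{\cV[X]_t}$ is the Euclidean norm of a vector that depends linearly on $X$. Hence the triangle inequality and Lemma~\ref{lem:avg} give
\[
\epsilon\le D\le K+N,\qquad\text{where } N=\sqrt{\cV[\xi]}\ \text{ and }\ \|N\|_\eta\le\|\xi\|_\eta .
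\]
In each entry $|g|\le K$, so
\begin{equation}\label{eq:den}
\frac{Kg^2}{D}\ge g^2-\frac{g^2N}{K+N}\ge g^2-|g|N\ge\frac{g^2-N^2}{2}.
\end{equation}

\emph{Descent.} Summing the smoothness inequality $f(W_{t+1})\le f(W_t)-\eta_t\langle g_t,U_t\rangle+\frac L2\eta_t^2\|U_t\|^2$ yields
\begin{equation}\label{eq:descent}
2\sum_{t\le T}\eta_t\langle g_t,U_t\rangle\le2\big(f(W_1)-f^*\big)+L\sum_{t\le T}\eta_t^2\|U_t\|^2 .
\end{equation}
In each entry, Eq.~\eqref{eq:den} and $M^2/D=DU^2\ge\epsilon U^2$ give
\[
2gU=\frac{g^2+M^2-(M-g)^2}{D}\ge\frac{g^2-N^2}{2K}+\epsilon U^2-\frac{(M-g)^2}{\epsilon}.
\]
Insert this into Eq.~\eqref{eq:descent}, and apply Eq.~\eqref{eq:num} and $\|N\|_\eta\le\|\xi\|_\eta$. With $\lambda_t=L\eta_t+2\kappa^2L^2\eta_t^2/\epsilon-\epsilon$, the result is
\begin{equation}\label{eq:path}
\frac{\|g\|_\eta^2}{2K}\le\Big(\frac1{2K}+\frac2\epsilon\Big)\|\xi\|_\eta^2
+2\big(f(W_1)-f^*\big)+\frac{2\kappa^2\eta_0C^2}{\epsilon}+\sum_{t\le T}\eta_t\lambda_t\|U_t\|^2 .
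\end{equation}

Since $\eta_t\to0$, only finitely many $\lambda_t$ are positive, so $\Lambda=\sum_{t\ge1}\eta_t\max\{\lambda_t,0\}$ is finite. Also, Eq.~\eqref{eq:point} and $\E\|G_t\|^2\le C^2+\sigma^2$ give
\begin{equation}\label{eq:U}
\E\|U_t\|^2\le2(C^2+\sigma^2)/\epsilon^2 .
\end{equation}
Multiply Eq.~\eqref{eq:path} by $2K$ and take expectations. As $1+4K/\epsilon=5+4C/\epsilon$, we obtain
\[
\sum_{t\le T}\eta_t\E\|g_t\|^2\le B+\Big(5+\frac{4C}\epsilon\Big)\sum_{t\le T}\eta_t\sigma_t^2,
\]
where
\begin{equation}\label{eq:B}
B=4(C+\epsilon)\Big(F+\frac{\kappa^2\eta_0C^2}{\epsilon}+\frac{(C^2+\sigma^2)\Lambda}{\epsilon^2}\Big).
\end{equation}
Dividing by $\sum_{t\le T}\eta_t\ge\eta_0\sqrt T$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}\label{app:false}

\begin{proof}
Let $S_{ij}=(-1)^j$. Blocks have even length, so $SP=0$. Put $s=\sigma/\sqrt{2mn}$ and let
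\begin{equation}\label{eq:zeta}
\Pr(\zeta=2s)=\tfrac13,\qquad\Pr(\zeta=-s)=\tfrac23 .
\end{equation}
Then $Z=\zeta S$ has mean zero and $\E\|Z\|^2=2s^2mn=\sigma^2$. For $Q=aS$ with $a>0$,
\[
\E\langle Q,\phi(Q+Z)\rangle=mna\,\psi(a),\qquad\text{where }\psi(a)=\tfrac13\phi(a+2s)+\tfrac23\phi(a-s).
\]
Since $\phi(2s)<2\phi(s)$, we have $\psi(0)<0$. By continuity, $\psi(a)<0$ for some $a\in(0,C/\sqrt{mn}\,]$. Lemma~\ref{lem:drift} now gives an instance that satisfies all three assumptions and has $\E\|g_t\|^2\ge mna^2/2$ for every $t$.

If $8mn\epsilon^2\le\sigma^2\le8C^2$, take $a=s/2$. Then $a\ge\epsilon$, so $\phi(a)\ge\frac12$ and $\psi(a)=\frac13\phi(5a)-\frac23\phi(a)<0$. Moreover $\|Q\|^2=\sigma^2/8\le C^2$, and Lemma~\ref{lem:drift} gives $\E\|g_t\|^2\ge\sigma^2/16$.
\end{proof}

\paragraph{Variants.}
The noise above arises from sampling one of the three losses $f(W)+z\langle S,W\rangle$, with $z=2s,-s,-s$, uniformly at random. For a prescribed batch size $b$, fix $a>0$ and let $z$ equal $-2a$ with probability $1-p$ and $2a(1-p)/p$ otherwise, so that $\E z=0$. The mean $\bar z$ of $b$ independent samples satisfies
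\[
\E\phi(a+\bar z)\le-(1-p)^b\phi(a)+1-(1-p)^b .
\]
This is negative for small $p>0$, so Lemma~\ref{lem:drift} applies with $Q=aS$ and the bounded noise $Z=\bar zS$.

If $\epsilon$ is placed under the square root, then $\phi(x)=x/\sqrt{x^2+\epsilon}$. This function is again continuous, odd, increasing and bounded, with $\phi(2s)<2\phi(s)$. Lemma~\ref{lem:drift} and the first paragraph of the proof use nothing else about $\phi$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
We let many small, noisy coordinates push uphill faster than two large, noiseless ones can descend. Let $k=\lfloor C/(2\epsilon)\rfloor\ge1$, so that $C/4\le k\epsilon\le C/2$. Take $m=1$ and let $n\ge2k+2$ be a multiple of $2^l$. With $a=k\epsilon/36$, and $\zeta$ as in Eq.~\eqref{eq:zeta} for $s=2\epsilon$, set
\[
Q=(a,-a,\underbrace{\epsilon,-\epsilon,\dots,\epsilon,-\epsilon}_{k\text{ pairs}},0,\dots,0),\qquad
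Z=(0,0,\underbrace{\zeta,-\zeta,\dots,\zeta,-\zeta}_{k\text{ pairs}},0,\dots,0).
\]
Then $QP=ZP=0$, $\E\|Z\|^2=16k\epsilon^2$, and $k^2\epsilon^2/648\le\|Q\|^2\le3k^2\epsilon^2\le C^2$. Since $\E\phi(\epsilon+\zeta)=\frac13\cdot\frac56-\frac23\cdot\frac12=-\frac1{18}$,
\[
\E\langle Q,\phi(Q+Z)\rangle=2a\phi(a)-\frac{k\epsilon}{9}<-\frac{k\epsilon}{18}<0 .
\]

Let $p=\min\{1,\sigma^2/(16k\epsilon^2)\}$ and toss an independent coin before the run. With probability $p$, run the instance of Lemma~\ref{lem:drift}. Otherwise, keep the same $f$, start at its minimizer $0$ and use zero noise. The noise has mean zero given the entire past, and $\E\|\xi_t\|^2=16pk\epsilon^2\le\sigma^2$. Thus all three assumptions hold, and for every $t$,
\[
\E\|g_t\|^2\ge\frac p2\|Q\|^2\ge\min\Big\{\frac{k^2\epsilon^2}{1296},\frac{k\sigma^2}{20736}\Big\}
\ge\min\Big\{\frac{C^2}{20736},\frac{C\sigma^2}{82944\,\epsilon}\Big\}.\qedhere
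\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:granted}}

\begin{proof}
With $Y$ as in the proof of Theorem~\ref{thm:main}, we have $M_t=g_t+\Xi_t+H_t$, where $H_t=(Y_t-\beta_1^t\xi_t)P$. In each entry $2g(g+H)\ge g^2-H^2$, so Eq.~\eqref{eq:granted} gives $2\E\langle g_t,U_t\rangle\ge c\,\E\|g_t\|^2-\E\|H_t\|^2/\epsilon$. By Eq.~\eqref{eq:descent},
\[
c\,\E\|g\|_\eta^2\le2F+L\sum_{t\le T}\eta_t^2\E\|U_t\|^2+\frac2\epsilon\Big(\E\|Y\|_\eta^2+\frac{\eta_0\sigma^2}{1-\beta_1^2}\Big).
\]
By Eqs.~\eqref{eq:num} and~\eqref{eq:U}, the right side is $\cO((1+\sigma^2)(1+\log T))$. Dividing by $c\sum_{t\le T}\eta_t\ge c\,\eta_0\sqrt T$ gives Eq.~\eqref{eq:claim}.
\end{proof}

\section{Future Works}

This paper leaves two questions unanswered.
\begin{itemize}
\item Our counterexamples use skewed noise. We do not know whether Eq.~\eqref{eq:claim} holds at fixed variance for a natural class of symmetric noise, such as isotropic Gaussian noise.
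\item If the variance is bounded conditionally on the past, or if the dimension is fixed, the worst-case limit is still positive by Theorem~\ref{thm:false}. It may be smaller than in Theorem~\ref{thm:sharp}, and we have not determined its order.
\end{itemize}

\end{document}
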